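# The Integrality Gap of Adversarial Collective Classification Is Almost the Cutwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Adversarial Collective Classification (CACC) trains an associative Markov network against an adversary with a budget of attribute flips, and it replaces that adversary by a linear program. The program was stated to be exact for two classes. It is not, and we ask how its error depends on the link graph. On every graph of cutwidth $c$, we show that the worst-case error, suitably normalized, lies between $\Omega(c/\log^3 2c)$ and $O(c)$. Neither bound involves the number of objects. We also show that the lower bound cannot be raised to $\Omega(c)$. The main step is a result about graphs: once vertices may be weighted, the classical isoperimetric lower bound on cutwidth is tight up to a factor polylogarithmic in the cutwidth.

# Chapter 1. Introduction

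A collective classifier labels many linked objects at once, so an attack on one object can affect the labels of others. Torkamani [1] introduced CACC to learn such classifiers robustly. The method combines associative Markov networks [2] with worst-case training in the style of Globerson and Roweis [3]. Its adversary may flip $D$ binary attributes anywhere in the network, and a linear relaxation of that adversary makes training a convex quadratic program.

However, the relaxation enforces the budget only on average. It can combine an attack that is too expensive with one that is cheap. A real adversary has to spend an intermediate amount, and this may require cutting through a group of linked objects. The integrality theorem of [1] overlooks this cost, and it fails on two objects. This raises a question that the theorem had made unnecessary: *which property of the link graph determines how wrong CACC can be?*

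Existing work does not answer it. The possibility of a gap in a Lagrangian relaxation is classical [4]. Zhou and Vorobeychik [5] bound the gap of a related program for link attacks, but their bound is proportional to the number of links, however the links are arranged. Treewidth, which usually governs exactness in graphical models, turns out not to govern this gap.

In this paper, we show that the answer is cutwidth, up to a factor polylogarithmic in the cutwidth itself. The result holds for each individual graph. We also construct graphs on which some unbounded factor is necessary.

Chapter 2 reviews CACC and the relevant graph parameters. Chapter 3 states the results and sketches the arguments, and Chapter 4 discusses their consequences. Appendix A contains complete proofs.

# Chapter 2. Background

## 2.1 Adversarial max-margin learning

Let $G=(V,E)$ be a simple graph on $N$ objects, with maximum degree $d\ge1$. Each object has $M$ binary attributes $x_{ij}$ and one of two labels, encoded by indicators $y_i^1,y_i^2$. For weights $\mathbf w\ge0$, the score is

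$$h(\mathbf x,\mathbf y)=\sum_{i,j,k}w_j^kx_{ij}y_i^k+\sum_{(i,j)\in E,\,k}w_e^ky_i^ky_j^k .$$

Write $(\hat{\mathbf x},\hat{\mathbf y})$ for the true data and $\Delta$ for Hamming distance. An *attack* is a pair $(\mathbf x,\mathbf y)$. Its *cost* is $\Delta(\mathbf x,\hat{\mathbf x})$ and its *loss* is

$$\ell(\mathbf x,\mathbf y)=h(\mathbf x,\mathbf y)-h(\mathbf x,\hat{\mathbf y})+\Delta(\mathbf y,\hat{\mathbf y}).$$

Let $L(D)$ be the largest loss of an attack of cost at most $D$. The learner would like to minimize $\frac12\|\mathbf w\|^2+CL(D)$.

CACC uses a relaxation $L^{\rm LP}(D)$ instead. It lets all variables range over $[0,1]$, with $y_i^1+y_i^2=1$, and extends both Hamming distances linearly. It replaces each product of two variables by a new variable bounded above by both factors. This is Eq. (3.2) of [1], with its constant terms restored.

We assume throughout that $\min(w_j^1,w_j^2)=0$ for every attribute $j$. Subtracting this minimum does not change $\ell$, and learned weights have this form [1, Lemma 2].

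## 2.2 Cutwidth and isoperimetry

Let $\partial S$ be the set of edges with exactly one end in $S$. The *cutwidth* $\mathrm{cw}(G)$ is the least $c$ for which some ordering of $V$ has $|\partial S|\le c$ for every prefix $S$.

An ordering has a prefix of every size. Hence cutwidth is at least $\max_D\min_{|S|=D}|\partial S|$, which is the classical isoperimetric bound [6]. We need a weighted version in which the target may be missed at a price:

$$\pi(G)=\max_{\mu,\,D}\ \min_{S\subseteq V}\ \big(|\partial S|+|\mu(S)-D|\big).$$

Here $\mu:V\to\{0,\dots,d\}$, and $D$ is an integer with $0\le D\le\mu(V)$.

Earlier work gives two converses. Recursive bisection, as in Leighton and Rao [7], gives $\mathrm{cw}=O(\pi\log N)$. Groenland, Joret, Nadara and Walczak [8] prove that pathwidth at least $th+2$ forces treewidth at least $t$ or a subdivided complete binary tree of height $h+1$. Together with the isoperimetry of binary trees [9], this gives $\mathrm{cw}=O(\pi^2)$ for bounded degree.

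These are the best converses we know of. The bound in [8] is tight up to a constant factor, so an improvement needs obstructions that are both thick and deep. Recent approximation algorithms for cutwidth [10, 11] address a different question, since they compare a layout with the optimal one.

# Chapter 3. The Integrality Gap

Consider two linked objects, both of class 1, with one attribute that is present in both. Set $w_1^1=3/2$, $w_1^2=0$, $w_e^1=w_e^2=1/2$ and $D=1$. The best attacks that mislabel one object or both have loss $1/2$, so $L(1)=1/2$. Setting every variable of the linear program to $1/2$ is feasible and has value $1$.

Thus Theorem 1 of [1] is false. Its proof establishes integrality when flips carry a price, but that conclusion does not survive the return to a budget.

To measure the error on a given graph, define

$$\gamma(G)=\sup\frac{L^{\rm LP}(D)-L(D)}{\|\mathbf w\|_\infty}.$$

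The supremum is over all data, integer budgets and nonzero weights, with $M=3d$ attributes. We limit $M$ to isolate the effect of the links. Further attributes contribute only an additive term.

**Theorem 1.** *There is an absolute constant $a>0$ such that every graph with at least one edge satisfies*

$$\frac{a\,\mathrm{cw}(G)}{\log^3(2\,\mathrm{cw}(G))}\ \le\ \gamma(G)\ \le\ 8\,\mathrm{cw}(G).$$

*For any number of attributes, $L^{\rm LP}(D)-L(D)\le(2\,\mathrm{cw}(G)+M)\|\mathbf w\|_\infty$.*

*Proof Sketch.* For the upper bound, we change a cheap attack into an expensive one along an optimal ordering, and stop when the budget runs out. This is the exchange argument used to bound mixing times by cutwidth [12]. For the lower bound, we encode $\mu$ in the attributes to obtain $\gamma\ge\pi/3$, and apply the next theorem. □

**Theorem 2.** *Every graph with at least one edge satisfies $\mathrm{cw}(G)=O\big(\pi(G)\log^3(2\pi(G))\big)$.*

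*Proof Sketch.* We introduce an obstruction called a *tower*. Each level consists of many disjoint blocks, linked with strength $t$, such that deleting any one block does little harm to the linkage. Halving a tower of height $h$ costs about $th$ edges, up to a logarithm.

To find towers, we show that a graph of large cutwidth has such a family of blocks at some scale $t$, with each block losing only $O(t\log 2\pi)$ cutwidth. A Gomory–Hu tree [13] supplies the blocks. If the tree has many leaves, these can be deleted safely. If it has few, it helps to produce a good ordering. □

Towers are inspired by the ternary witnesses of [8], which have constant strength. The logarithmic loss invites the guess that $\gamma=\Theta(\mathrm{cw})$. That guess is false.

**Theorem 3.** *There are graphs $G_1,G_2,\dots$ with $\mathrm{cw}(G_k)/\gamma(G_k)\to\infty$.*

*Proof Sketch.* We build trees whose branches have very different thicknesses. An ordering has to pay for each level of the construction. An adversary can instead approach its budget coarsely in thick branches and make fine corrections in a thin one. □

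Our lower bounds concern the adversary's program at fixed weights, as does the integrality theorem of [1]. We do not claim that training selects those weights.

# Chapter 4. Consequences and Conclusion

## 4.1 Consequences

The upper bound gives CACC a valid learning guarantee. Let $J$ and $J^{\rm LP}$ be the exact and relaxed training objectives, with minimizers $\mathbf w^*$ and $\mathbf w^{\rm LP}$. Then

$$J(\mathbf w^{\rm LP})\le J^{\rm LP}(\mathbf w^{\rm LP})\le J^{\rm LP}(\mathbf w^*)\le J(\mathbf w^*)+C\,(2\,\mathrm{cw}(G)+M)\|\mathbf w^*\|_\infty .$$

The error term has no explicit dependence on the budget or the number of objects.

A class of graphs has bounded $\gamma$ exactly when it has bounded cutwidth. For bounded degree, taking $\mu\equiv1$ shows that $\pi$ is at least a constant times the classical isoperimetric bound. Hence $\gamma$ is $\Theta(1)$ on paths, $\Theta(\log N)$ on complete binary trees [9], $\Theta(\sqrt N)$ on square grids and $\Theta(N)$ on bounded-degree expanders. In particular, the gap is unbounded at treewidth one.

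## 4.2 Conclusion

The worst-case error of CACC is determined, up to logarithmic factors, by how well the link graph can be laid out on a line. The true worst-case ratio $\mathrm{cw}/\gamma$ remains open: it is unbounded and at most $O(\log^3(2\,\mathrm{cw}))$. It would also be useful to characterize the gap for several simultaneous budgets, and for more than two labels.

# Appendix A. Proofs of theorems

Logarithms are in base 2.

## A.1 From attacks to cuts

**Lemma 1.** *$L^{\rm LP}(D)$ is the largest expected loss of a random attack with expected cost at most $D$.*

*Proof.* Given a random attack, the expectations of its variables and products form a feasible solution with the same value.

Conversely, take a feasible solution and draw $\theta$ uniformly from $(0,1)$. Give object $i$ label 1 when $\theta<y_i^1$. If $w_j^2=0$, turn its attribute $j$ on when $\theta<x_{ij}$. Otherwise turn it on when $1-\theta<x_{ij}$. Every variable keeps its expectation, and every product with positive weight has expectation equal to the minimum of its factors. The expected loss is therefore at least the value of the solution. □

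For $\mu:V\to\mathbb R$ and a target $0<D\le\mu(V)$, a *split* is a set $S$ and a vertex $v\notin S$ such that

$$\mu(S)<D\le\mu(S)+\mu(v).$$

**Lemma 2.** *If every such $\mu$ and target have a split with $|\partial S|\le b$, then $L^{\rm LP}(D)-L(D)\le(2b+M)\|\mathbf w\|_\infty$.*

*Proof.* Apply linear programming duality to Lemma 1. There is $\lambda\ge0$ such that $L^{\rm LP}(D)=F+\lambda D$, where $F$ is the maximum of $\ell_\lambda=\ell-\lambda\cdot\mathrm{cost}$. An optimal random attack is supported on maximizers of $\ell_\lambda$, and its expected cost equals $D$ if $\lambda>0$.

There is no gap if $\lambda=0$ or if some maximizer costs exactly $D$. Otherwise there are maximizers $\alpha,\alpha'$ with $\mathrm{cost}(\alpha)<D<\mathrm{cost}(\alpha')$. Undoing a flip of $\alpha'$ cannot increase $\ell_\lambda$, so $\lambda\le\|\mathbf w\|_\infty$.

Let $\mu(i)$ be the number of flips at $i$ in $\alpha'$ minus the number in $\alpha$. Take a split $(S,v)$ for the target $D-\mathrm{cost}(\alpha)$. Let $\eta$ follow $\alpha'$ on $S$ and $\alpha$ elsewhere, and let $\bar\eta$ do the reverse. Then $D-M\le\mathrm{cost}(\eta)<D$.

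Only the links in $\partial S$ contribute differently to the two pairs of attacks, so

$$\ell_\lambda(\eta)+\ell_\lambda(\bar\eta)\ge2F-2b\|\mathbf w\|_\infty .$$

Since $\ell_\lambda(\bar\eta)\le F$, we obtain $\ell(\eta)\ge F+\lambda(D-M)-2b\|\mathbf w\|_\infty$. □

**Lemma 3.** $\gamma(G)\ge\pi(G)/3$.

*Proof.* Take $\mu,D$ attaining $\pi(G)$ and put $\epsilon=1/(2d)$. Use $d$ *strong* attributes with $w_j^1=3\epsilon$ and $2d$ *weak* attributes with $w_j^1=\epsilon$. Set all $w_j^2=0$ and $w_e^1=w_e^2=\epsilon$. Every object $i$ has class 1, with $\mu(i)$ strong and $2(d-\mu(i))$ weak attributes present.

Mislabeling a set $S$ without any flips has loss $-\epsilon|\partial S|-\epsilon\mu(S)$. Making at most $D$ flips adds at most $\epsilon D+2\epsilon\min(D,\mu(S))$. Hence

$$L(D)\le2\epsilon D-\epsilon\min_S\big(|\partial S|+|\mu(S)-D|\big)=2\epsilon D-\epsilon\pi(G).$$

Mislabeling all of $V$ and removing every strong attribute has cost $\mu(V)$ and loss $2\epsilon\mu(V)$. Use this attack with probability $D/\mu(V)$, and otherwise do nothing. Lemma 1 gives $L^{\rm LP}(D)\ge2\epsilon D$. Finally, $\|\mathbf w\|_\infty=3\epsilon$. □

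**Proof of Theorem 1.** The prefixes of an optimal ordering provide splits with $b=\mathrm{cw}(G)$, and $d\le2\,\mathrm{cw}(G)$. Lemma 2 gives both upper bounds. The lower bound follows from Lemma 3 and Theorem 2. □

## A.2 Cutwidth and towers

Put $p=\pi(G)$ and $q=16p+1$. Giving weight 1 to both ends of an edge shows that $p\ge1$. Giving weight $d$ to a single vertex shows that $p\ge\lfloor d/2\rfloor$. Thus $d\le3p$.

Write $\mathrm{cw}(X)$ for the cutwidth of $G[X]$, and $e(X,Y)$ for the number of edges between disjoint sets. Cutwidth is monotone under inclusion. Concatenating orderings gives

$$\mathrm{cw}(X\cup Y)\le\max(\mathrm{cw}(X),\mathrm{cw}(Y))+e(X,Y).\tag{A.1}$$

Similarly, suppose $X_1,\dots,X_m$ partition $X$, and at most $b$ edges of $G[X]$ leave each union $X_1\cup\dots\cup X_i$. Then

$$\mathrm{cw}(X)\le\max_i\mathrm{cw}(X_i)+2b.\tag{A.2}$$

The following definitions, and Lemmas 4–7, refer to a fixed connected set $A\subseteq V$. For $X\subseteq A$, put $f(X)=e(X,A\setminus X)$.

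- A *hierarchy* is a rooted tree of nonempty sets with root $A$, in which each non-leaf node is the disjoint union of its two children. Its *width* is the maximum of $f$ over its nodes.
- A set $X$ is *well-linked* if every partition $X=X_1\sqcup X_2$ has $\min_i e(X_i,A\setminus X)\le2e(X_1,X_2)$.
- A nonempty set $B$ is *removable* if it is connected and $A\setminus B$ is well-linked.
- A set $Z$ of $q$ vertices is *$t$-linked* if $f(S)\ge\frac tq\min(|Z\cap S|,|Z\setminus S|)$ for all $S\subseteq A$. A family of $q$ disjoint sets is $t$-linked if some choice of one vertex from each is $t$-linked.

The next two lemmas adapt the separator recursion of Robertson and Seymour [14].

**Lemma 4.** *There is a hierarchy of width at most $6p$ whose leaves are single vertices.*

*Proof.* Suppose $|X|\ge2$ and $f(X)\le6p$. If $f(X)\le2p+1$, separate any one vertex from $X$. Both parts have $f\le2p+1+d\le6p$.

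Otherwise put $\mu(v)=e(\{v\},A\setminus X)$ on $X$, and $\mu=0$ elsewhere. Apply the definition of $\pi$ with $D=\lfloor f(X)/2\rfloor$ to obtain a set $S$. Both $X\cap S$ and $X\setminus S$ have $f\le\lceil f(X)/2\rceil+p<f(X)$. Neither equals $X$, so they can be its children. □

**Lemma 5.** *Let $Z\subseteq A$, and let $t$ be an integer with $1\le t\le q/2$. Either $Z$ contains a $t$-linked set, or there is a hierarchy of width at most $10t$ whose leaves each contain fewer than $3q$ vertices of $Z$.*

*Proof.* Call a set *big* if it contains at least $3q$ vertices of $Z$. We grow a hierarchy in which big nodes have $f\le5t$.

Divide a big leaf $X$ into nonempty sets $X_1,X_2$ whenever $f(X_1)\le5t$ and $X_2$ either is not big or has $f(X_2)\le5t$. In both cases $f(X_2)\le f(X)+f(X_1)\le10t$. If no big leaf remains, we are done. Otherwise, let $X$ be a big leaf that cannot be divided.

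If $f(X)<4t$, every nontrivial cut of $G[X]$ has more than $t$ edges. Any $q$ vertices of $Z\cap X$ are then $t$-linked.

Now suppose $f(X)\ge4t$. Put $r=\lfloor q/(2t)\rfloor\ge q/(4t)$ and $\beta(v)=e(\{v\},A\setminus X)$. Give each edge of $G[X]$ capacity $r$. Join a source to each $v\in X$ with capacity $r\beta(v)$, and join each vertex of $Z\cap X$ to a sink with capacity 1.

The cut with $X_1$ on the sink side has capacity

$$rf(X_1)+|Z\cap(X\setminus X_1)|.$$

This is at least $rf(X)$. The claim is clear if $X_1=X$ or $f(X_1)>5t$. In all other cases $X\setminus X_1$ is big, and $3q\ge5rt$.

Hence an integral flow saturates the source. It reaches the sink through a set $Z'$ of $rf(X)\ge q$ vertices.

Consider any partition $X=X_1\sqcup X_2$, with $m=e(X_1,X_2)$. We have $\min_i\beta(X_i)\le m$, since otherwise both parts would have $f<f(X)$ and $X$ could be divided. Flow conservation gives $|Z'\cap X_i|\le r\beta(X_i)+rm$. Therefore

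$$\min_i|Z'\cap X_i|\le2rm\le qm/t,$$

and any $q$ vertices of $Z'$ are $t$-linked. □

**Lemma 6.** *Let $P\subseteq A$, write $\omega(X)=\mathrm{cw}(X\cap P)$, and let $u>s\ge1$ and $Q\ge2$. Suppose that:*

1. *some hierarchy of width at most $s$ has $\omega<u$ at every leaf;*
2. *there are no $Q$ disjoint removable sets with $\omega\ge u-s$.*

*Then $\mathrm{cw}(P)\le u+s(4\log(3Qs)+11)$.*

*Proof.* Put $n=3Qs$ and $\rho=2s(\log n+2)$. Inequalities (A.1) and (A.2) also hold for $\omega$.

**Step 1: marking.** Mark at most $n$ vertices, and let $Y\subseteq A$. We claim that some node $H$, which is a leaf or contains no mark, satisfies

$$\omega(Y\cap H)\ge\omega(Y)-\rho.\tag{A.3}$$

Stop the hierarchy at the first such node on each branch. List these nodes in depth-first order, always visiting first the child with more marks. A second child has at most half of its parent's marks, so each branch enters at most $\log n+1$ second children. Every prefix of the list is thus a union of at most $\log n+2$ nodes. Now (A.2) proves the claim.

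**Step 2: cores.** A *core* is a well-linked set $K$ with $f(K)\le s$ and $u-s\le\omega(K)\le u+s$. Cores are nonempty, and they are connected because $A$ is connected.

Suppose that $\omega(Y\cap H)\ge u$, and that $f(Y\cap H')\le s$ for every node $H'\subseteq H$. We claim that $Y$ contains a core.

Choose a minimal node $H'\subseteq H$ with $\omega(Y\cap H')\ge u$, and put $X=Y\cap H'$. This node is not a leaf, so (A.1) gives $\omega(X)\le u+s$. If $X$ is not well-linked, take a violating partition, with $m=e(X_1,X_2)$. Both parts are nonempty and have $f(X_i)\le f(X)-m$. One has $\omega(X_i)\ge\omega(X)-m$. Pass to that part and repeat. The total decrease in $\omega$ is at most the initial value of $f$, so the process ends at a core.

Fix a maximal family of disjoint cores. If it is empty, then $\omega(A)<u$ and we are done.

**Step 3: a tree with few leaves.** Contract each chosen core to a terminal. The Gomory–Hu theorem for a set of terminals [13] gives a tree on the terminals and a partition of $A$ into regions $V_K\supseteq K$, with the following property. Deleting a tree edge $KK'$ divides the regions into a minimum $K$–$K'$ cut of the contracted graph. Each such cut has at most $f(K)\le s$ edges.

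We show that the region $B=V_K$ of a leaf $K$ is removable. It is connected, because cores are connected and so is each side of a minimum cut in a connected graph. Let $K'$ be the neighbor of $K$ in the tree, and take a partition $A\setminus B=X\sqcup Y$. Write $e(X,Y)=m_0+m_1$, where $m_1$ counts the edges inside chosen cores.

In each divided core, move across the part that meets fewer of that core's boundary edges. By well-linkedness, the moved vertices meet at most $2m_1$ such edges in total. Call the new partition $X',Y'$, naming the sides so that $K'\subseteq Y'$.

Minimality of the cut gives $f(B\cup X')\ge f(B)$, that is, $e(X',B)\le e(X',Y')$. Each of the at most $2m_1$ affected edges contributes to at most one of the differences $e(X,B)-e(X',B)$ and $e(X',Y')-m_0$. Hence

$$e(X,B)\le m_0+2m_1\le2e(X,Y).$$

So $B$ is removable. By assumption 2, the tree has fewer than $Q$ leaves, and hence maximum degree below $Q$.

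**Step 4: one region.** Let $Y=V_K\setminus K$ for any chosen core $K$. Then $f(Y)\le(Q+1)s\le n$. Mark the vertices of $Y$ that have a neighbor in $A\setminus Y$, and take $H$ from (A.3).

If $H$ is a leaf, then $\omega(Y\cap H)<u$. If $H$ has no mark, then $f(Y\cap H')\le f(H')\le s$ for all nodes $H'\subseteq H$. By maximality, $Y$ contains no core, so Step 2 again gives $\omega(Y\cap H)<u$. Thus $\omega(Y)<u+\rho$, and (A.1) gives $\omega(V_K)\le u+\rho+s$.

**Step 5: all regions.** Delete every tree edge that meets a node of degree at least 3. This deletes at most $3Q$ edges and leaves a collection of paths. By (A.2), the union of the regions along any one path has $\omega\le u+\rho+3s$.

At most $3Qs$ edges of $G[A]$ join different unions. Mark one end of each and apply (A.3) with $Y=A$. An unmarked node contains no edge between different unions, so it has $\omega\le u+\rho+3s$. A leaf satisfies the same bound. Therefore $\omega(A)\le u+2\rho+3s$. □

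From now on, set

$$Q=3q+20p,\qquad\Lambda=10\,(4\log(60Qp)+12)=O(\log2p).$$

For $s=10t$ with $t<2p$, the conclusion of Lemma 6 implies $\mathrm{cw}(P)<u+\Lambda t$.

**Lemma 7.** *Suppose $c=\mathrm{cw}(A)>6\Lambda p$. For some power of two $t\le p$, there is a $t$-linked family of $q$ disjoint removable sets, each of cutwidth at least $c-6\Lambda t$.*

*Proof.* Suppose not. We show that for every power of two $t<2p$ there is a set $P\subseteq A$ such that:

- (a) $\mathrm{cw}(P)\ge c-\Lambda t$;
- (b) there are no $Q$ disjoint removable sets $B$ with $\mathrm{cw}(B\cap P)\ge c-3\Lambda t$.

First observe that (a) and (b) imply:

- (c) every hierarchy of width at most $10t$ has a leaf $X$ with $\mathrm{cw}(P\cap X)\ge c-2\Lambda t$.

Otherwise Lemma 6 would apply with $u=c-2\Lambda t$ and $s=10t$, because $u-s\ge c-3\Lambda t>0$. Its conclusion would contradict (a).

For $t=1$, take $P=A$. Any $q$ vertices of a connected graph are 1-linked, so (b) follows from our supposition.

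Now suppose that $P$ satisfies (a) and (b) for some $t<p$. Let $\mathcal B$ be a largest family of disjoint removable sets with $\mathrm{cw}(B\cap P)\ge c-6\Lambda t$. Form $Z$ by choosing one vertex from each. By our supposition, $Z$ contains no $t$-linked set. Lemma 5 and (c) then give a set $X$ with

$$f(X)\le10t,\qquad|X\cap Z|<3q,\qquad\mathrm{cw}(P\cap X)\ge c-2\Lambda t.$$

So $P'=P\cap X$ satisfies (a) for $2t$.

To check (b), let $\mathcal B'$ be a family of disjoint removable sets with $\mathrm{cw}(B\cap P')\ge c-6\Lambda t>0$. All its members meet $X$.

In any family of disjoint connected subsets of $A$, at most $10t$ members meet both $X$ and $A\setminus X$. Thus fewer than $3q+10t$ members of $\mathcal B$ meet $X$. We could replace these by the members of $\mathcal B'$ contained in $X$. Since $\mathcal B$ is largest, the latter also number fewer than $3q+10t$. Hence $|\mathcal B'|<3q+20t\le Q$, completing the induction.

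Finally, take the power of two with $p\le t<2p$. The hierarchy of Lemma 4 has width at most $10t$, and all its leaves have cutwidth zero. This contradicts (c). □

A *$t$-tower of height 0* is a single vertex. A *$t$-tower of height $h\ge1$* is a connected set $A$ with a $t$-linked family of $q$ disjoint removable subsets, called *blocks*, and a chosen $t$-tower of height $h-1$ inside each block. In each subtower, linkedness and removability refer to that subtower's own vertex set. The $q^h$ subtowers of height 0 are the *tips*.

**Lemma 8.** *If $G$ contains a $t$-tower of height $h$, then $th\le12p\log(2p)$.*

*Proof.* Let $\mu$ be the indicator of the tips and put $D=(q^h-1)/2$. By the definition of $\pi$, some set $S$ has

$$|\partial S|\le p,\qquad|\mu(S)-q^h/2|\le2p.$$

Consider a subtower $A$ of positive height. Let $x_A$ be the fraction of its tips in $S$, and let $c_A$ count the edges of $\partial S$ inside $A$. Let $B_A$ be a block containing the most such edges. Let $c'_A$ count those that do not lie inside $B_A$. We claim that

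$$\min(x_A,1-x_A)\le\frac{3c'_A}{t}+\frac{2c_A}{q}.\tag{A.4}$$

If $c_A=0$, this follows from connectedness. Otherwise, move all of $B_A$ to the side of the cut to which it has more edges in $G[A]$. Since $B_A$ is removable, the new cut of $G[A]$ has at most $3c'_A$ edges.

By linkedness, one side of the new cut contains at most $3qc'_A/t$ of the block representatives. Any other block that met this side of the original cut is either $B_A$ or a divided block. Blocks are connected, so there are at most $1+c_A\le2c_A$ of these. This proves (A.4).

Fix $1\le j\le h$. The subtowers of height $j$ are disjoint, and their values $x_A$ sum to $\mu(S)/q^j$. Since $q$ is odd, this sum is at distance at least $\frac12-2p/q$ from every integer. Distance to the integers is subadditive, so (A.4) gives

$$\frac3t\sum_{A\text{ of height }j}c'_A\ \ge\ \frac12-\frac{4p}q\ \ge\ \frac14 .$$

Summing over $j$ gives $\sum_Ac'_A\ge th/12$.

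We finish with the standard heavy–light count. The subtowers that contain a given edge of $\partial S$ form a chain. If the edge is counted by $c'_A$ and also lies in the next subtower $A'$, then $A'$ is in a block other than $B_A$. Hence $c_{A'}\le c_A/2$. Each edge is therefore counted at most $1+\log p$ times, and $\sum_Ac'_A\le p\log(2p)$. □

**Proof of Theorem 2.** For nonempty $X\subseteq V$, let $h_t(X)$ be the greatest height of a $t$-tower inside $X$. We prove by induction on $|X|$ that

$$\mathrm{cw}(X)\le6\Lambda\Big(p+\sum_tt\,h_t(X)\Big),\tag{A.5}$$

where $t$ runs over the powers of two up to $p$.

We may assume that $X$ is connected and that $\mathrm{cw}(X)>6\Lambda p$. Take $t$ and $B_1,\dots,B_q$ from Lemma 7. If every $B_i$ had $h_t(B_i)=h_t(X)$, then $X$ would be a taller tower. So some $B_i$ has $h_t(B_i)\le h_t(X)-1$. No other height increases on passing to $B_i$, and $\mathrm{cw}(X)\le\mathrm{cw}(B_i)+6\Lambda t$. The induction hypothesis for $B_i$ gives (A.5).

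The sum in (A.5) has at most $\log(2p)$ terms. By Lemma 8,

$$\mathrm{cw}(G)\le6\Lambda\big(p+12p\log^2(2p)\big)=O(p\log^32p).\qquad\square$$

## A.3 A constant factor is impossible

**Proof of Theorem 3.** We first work with rooted trees that have rational edge capacities. Cuts and degrees are measured by capacity.

**Construction.** Let $T(0,m)$ be one edge of capacity $1/m$. To form $T(k+1,m)$, begin with a complete ternary *top tree* of depth $m$, with all capacities $1/m$. Process its leaves $i=1,\dots,3^m$ in order. Let $n_i\ge2m$ be the number of vertices built so far.

Attach to leaf $i$ a forest $F_i$ of copies of $T(k,n_i)$. Their roots are joined to the leaf by edges of equal capacity, totaling $1/m$. Use enough copies that each joining edge has capacity at most that of every edge in a copy.

All degrees in $T(k,m)$ are at most $4/m$, and the root has degree at most $3/m$. Vertices of $F_i$ have degree at most $4/n_i$.

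**Cutwidth.** We show by induction that $T(k,m)$ has cutwidth at least $k/2$, using the familiar three-branch argument [15]. Fix an ordering of $T(k+1,m)$. We claim that each vertex $y$ at height $j$ in the top tree has a gap $g$ of the ordering such that:

- the edges below $y$ cross $g$ with total capacity at least $k/2+j/(2m)$;
- within its subtree, $y$ can send $1/(2m)$ units of flow to the vertices on either chosen side of $g$.

For $j=0$, choose in each attached copy a gap with the largest cut, and let $g$ be a median of these gaps.For $j>0$, let $g$ be the middle of the three children's gaps. The two outer children supply the required flows. Together they carry $1/(2m)$ units across $g$, using no edge of the middle child's subtree. Taking $j=m$ completes the induction.

**A halving procedure.** Let $\mu$ be any real vertex weighting. Suppose we need to add weight $\delta>0$ to a set $S$, using a disjoint set $R$ with $\mu(R)\ge\delta$.

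If the forest induced by $R$ has a rooted subtree of weight at least $\delta$, take a minimal one, with root $v$. Its child subtrees are the *pieces*. Otherwise the pieces are the components of the forest. Each piece weighs less than $\delta$.

If the positive pieces total at least $\delta$, some union of them has weight in $[\delta/2,\delta)$. Move it from $R$ to $S$. The remainder is at least halved, and $R$ still has enough weight to cover it. If they total less than $\delta$, then $v$ exists, and adding all positive pieces completes a split with $v$.

Over several steps, this procedure cuts only edges on the initial boundary of $R$ and edges at one vertex per step. If initially $\mu(R)<\delta$, we instead add all of $R$ and stop.

**Cheap splits.** We claim that every weighting and target in $T(k,m)$ have a split of capacity at most $C_0+2/m$, for an absolute constant $C_0$. This is clear for $k=0$. For the induction step, scale the total weight to 1, and let $D\in(0,1]$ be the target.

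*Case 1: some $\mu(F_i)\ge1/2$.* Start with $S=\emptyset$ if $D\le\mu(F_i)$, and with the complement of $F_i$ otherwise. The remainder lies in $(0,\mu(F_i)]$. Add whole copies until the next would reach the target, and split that copy by induction. The capacity is at most $1/m+C_0+2/n_i\le C_0+2/m$.

*Case 2: all $\mu(F_i)<1/2$.* Let $F=F_i$ be the last forest of weight at least $3^{-m}/4$. If there is none, put $F=\emptyset$ and $i=1$. The vertices built before $F_i$ have total weight at least $1/4$, so one of them, $v$, has $\mu(v)\ge1/(4n_i)$. Note that $n_1\le2\cdot3^m$.

Run the procedure on the complement of $F\cup\{v\}$ for $\lceil\log(8\cdot3^m)\rceil$ steps. Unless a split has been found, the remainder is now at most $\mu(F)+\mu(v)$. Next run it on $F$ for $\lceil\log(4n_i)\rceil$ steps. Unless a split has been found, the remainder is at most $\mu(v)$, and $v$ completes one.

The total capacity is at most

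$$O(1/m)+\frac4m\,O(m)+\frac4{n_i}\lceil\log(4n_i)\rceil=O(1).$$

Taking $C_0$ to be this absolute bound proves the claim.

**Simple graphs.** Choose an integer $I$ that clears all denominators in $T(k,1)$. Form $G_k$ by replacing each edge of capacity $\kappa$ with $I\kappa$ paths of length two. Then $d\le4I$ and $\mathrm{cw}(G_k)\ge Ik/2$.

Given a weighting of $G_k$, group each tree vertex with the midpoints leading to its parent. Split the tree according to the group weights, and then add vertices from the splitting group one at a time. A group meets at most $2d$ edges, so this gives a split with $O(I)$ boundary edges. Lemma 2 yields $\gamma(G_k)=O(I)$. Therefore $\mathrm{cw}(G_k)/\gamma(G_k)=\Omega(k)$. □
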